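# Conservative Offline Distributional Rehearsal: Delivering Any Learner's In-Sample Return Distribution in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy learned by offline reinforcement learning (RL) can look safe on its training data and be unsafe once deployed. Conservative distributional RL responds by lowering the predicted return quantiles. We show that the prediction can instead be made to come true. Consider a finite discounted MDP with rewards in $[0,1]$, independent logged transitions, and an *arbitrary* learner run on one fifth of the data. Our procedure, Conservative Offline Distributional Rehearsal (CODR), uses the remaining data to build a randomized, history-dependent policy. With high probability, its true return distribution matches the learner's in-sample distribution at every quantile. With $n$ samples per state-action pair and effective horizon $H$, the quantile level $\tau$ moves by at most $\tilde O(\sqrt{\tau(1-\tau)H/n}+H/n)$. The quantile value moves by a chosen resolution that enters the bound only through logarithms. The bound is polylogarithmic in the number of states, has no burn-in, and needs no density assumption. Its rate $\sqrt{H/n}$ is optimal up to logarithms. The theorem also covers partial coverage, and it matches any fixed list of bounded finite-memory trajectory statistics at a cost polylogarithmic in their number and in the number of memory states.

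## 1 Introduction

An offline RL practitioner trains a policy and inspects its behavior on the data: its mean return, its lower tail, and how often it violates safety conditions. These in-sample quantities are biased, because the policy was selected to make them look good.

Ma, Jayaraman and Bastani [1] proposed making the whole return distribution conservative, so that one estimate bounds every quantile-based risk measure. They prove this for the evaluation step of their algorithm, CODAC. Their result concerns a fixed policy whose return density is at least $\zeta$, and it lowers the quantiles by $\tilde O(H\zeta^{-1}\sqrt{|\mathcal S|/n})$, where $H=1/(1-\gamma)$.

For trained policies, some polynomial dependence on $|\mathcal S|$ is real. When $n\ll|\mathcal S|$, an empirically optimal policy can look perfect in sample and almost always earn nothing (Section 5). A penalty or a held-out evaluation can reveal this failure, but it does not deliver the distribution that the practitioner selected.

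We prove that this distribution can be delivered by a different policy. Before each action, the CODR policy replans on random halves of a data pool and simulates these plans until one reaches its current situation. It then copies that simulation's next action. After the action, it *overwrites a random sample in the pool with the transition it just observed*. The overwriting keeps the real episode statistically close to an episode simulated from the planner's own training data.

Our main result, Theorem 3.3, assumes nothing about the learner's objective, optimality or stability. It therefore reduces offline learning to planning in the empirical MDP, for every objective that is monotone under stochastic dominance, including discontinuous and constrained objectives (Corollary 4.1).

The proof has two parts. A chaining argument shows that every in-sample distribution is close to the true distribution of *some* policy. An information-theoretic argument then shows that rehearsal realizes this distribution without knowing that policy.

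**Related work.** For a fixed policy, Zhang et al. [2], Rowland et al. [3] and Bringas Miranda et al. [4] bound the error of estimated return distributions. The last two obtain near-minimax Wasserstein rates. These guarantees do not extend to arbitrary policies trained on the same samples.

For expected return, optimal sample complexities are known [5, 6, 7]. The policy guarantees in [6, 7] use leave-one-out arguments that rely on the Bellman optimality of the learned policy. Wang [8] treats linear combinations of many rewards.

For static risk, Wang, Kallus and Sun [9] study online CVaR regret. Chávez and Li [10] treat objectives of the form $\min_\vartheta\mathbb E f_\vartheta(Z)$ using separate samples for each stage. Wang et al. [11] treat offline optimized certainty equivalents with Lipschitz utilities, and Wan et al. [12] treat Lipschitz risk functionals in contextual bandits. Each of these works analyzes a particular optimizer for a particular class of objectives. We know of no earlier result that realizes the in-sample distribution of an arbitrary learner without a polynomial factor in $|\mathcal S|$.

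Several ingredients are borrowed:

- We add the accumulated reward to the state, as in [13, 14].
- Our penalty combines the halting state of [15] with the idea of moving probability mass, as in [16].
- Our variance accounting descends from [5]. Bracketing and Maurey's sampling argument are classical [17].
- The stability of random halves is the principle behind [18, 19].
- Lemma A.2 is a form of Hellinger subadditivity [20].

## 2 Background

**Offline RL.** The MDP has finite state and action sets $\mathcal S,\mathcal A$, initial state $s_0$, and discount $\gamma\in(0,1)$. A pair $j=(s,a)$ produces a transition $\xi=(r,s')\sim P_j$ with $r\in[0,1]$. Policies may be randomized and history-dependent.

The dataset contains $n(j)$ samples from each $P_j$, all independent. The counts are arbitrary and may be zero, and $N=\sum_j n(j)\ge1$. Data whose pairs are drawn i.i.d. are covered by conditioning on the counts.

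A *block* consists of $m_j=\lfloor n(j)/5\rfloor$ samples for each $j$. We split the data into five blocks $\mathcal D_0,\dots,\mathcal D_4$. The *empirical MDP* of a block draws uniformly from its samples for $j$, and is arbitrary if $m_j=0$.

**Distributional RL.** Let $Z^\pi=\sum_t\gamma^tr_t$ be the true return of $\pi$. Let $\hat Z^\pi$ be its return in the empirical MDP of $\mathcal D_0$. For a data-dependent policy, these distributions are conditional on the data. We write $Z\succeq Z'$ if every quantile of $Z$ is at least the corresponding quantile of $Z'$.

We measure probabilities on the scale $\theta(p)=\arcsin\sqrt p$, and put $p\ominus h=\sin^2((\theta(p)-h)_+)$. The *shift* $\mathcal O_{h,\eta}Z$ is the nonnegative variable with
$$\Pr(\mathcal O_{h,\eta}Z>z)=\Pr(Z>z+\eta)\ominus h\qquad(z\ge0).$$
With the convention $F_Z^{-1}(0)=0$, its quantiles are
$$F^{-1}_{\mathcal O_{h,\eta}Z}(\tau)=\big(F_Z^{-1}(\tau\ominus h)-\eta\big)_+,\qquad \tau\ominus h\ge\tau-2h\sqrt{\tau(1-\tau)}-h^2. \tag{1}$$
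Shifts preserve $\succeq$, and composing two shifts adds their parameters.

**Trackers.** Fix a resolution $\eta\in(0,1]$ and let $T=\lceil H\log(2H/\eta)\rceil$. A *tracker* is a finite set $\mathcal X$, a start $x_0$, and known updates $x_{t+1}=\varphi_t(x_t,a_t,\xi_t)$.

We require $x_t$ to record $s_t$. It must also record the sum $y(x_t)$ of the terms $\gamma^kr_k$, $k<t$, each rounded down to a multiple of $\eta/(2T)$. Hence
$$y(x_T)\le Z\le y(x_T)+\eta.$$
This takes at most $|\mathcal S|(2TH/\eta+1)$ tracker states. The tracker may record more, such as the number of safety violations.

We also fix $J\ge0$ statistics $f_1,\dots,f_J:\mathcal X\to[0,1]$. The vectors $v^\pi$ and $\hat v^\pi$ list the true and in-sample expectations of $f_i(x_T)$.

A policy is *Markov* if it depends only on $(t,x_t)$. In any model, the achievable laws of $x_T$ form a polytope described by occupancy measures, and each is achieved by a Markov policy [21, Section 5.5].

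## 3 Conservative offline distributional rehearsal

We begin with the penalty. Given $\delta\in(0,1)$, set
$$\ell=\log\frac{3|\mathcal X||\mathcal A|TN(J+1)}{\delta},\qquad L=C_0\ell^5,\qquad \kappa_j=\min\{1,L/m_j\},$$
where $C_0$ is a sufficiently large absolute constant.

In the *stopped* version of a model, taking pair $j$ leads with probability $\kappa_j$ to an absorbing state $\dagger$, and otherwise produces the usual transition. We set $y(\dagger)=-1$ and $f_i(\dagger)=0$. Stopping is only an accounting device, and real episodes are not interrupted.

A *profile* is a law $\nu$ on $\mathcal X_\dagger=\mathcal X\cup\{\dagger\}$. Let $\nu^\pi$ be the law of $x_T$ in the stopped true MDP. Let $\hat\nu_B^\pi$ be its law in the stopped empirical MDP of block $B$. Writing $\nu f$ for an expectation, define
$$h(\nu)=\theta(\nu(\dagger)),\qquad d(\nu,\nu')=\max\Big\{\sup_z\big|\theta(\nu(y\le z))-\theta(\nu'(y\le z))\big|,\ \max_i|\nu f_i-\nu'f_i|\Big\}.$$
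Then $d$ is a pseudometric whose balls are polytopes, and $|h(\nu)-h(\nu')|\le d(\nu,\nu')$.

The *radii* of a policy are $h_\pi=h(\nu^\pi)$ and $\hat h_\pi=h(\hat\nu^\pi_{\mathcal D_0})$. Since $1/N\le\kappa_j\le10L/(1+n(j))$,
$$N^{-1/2}\le h_\pi\le5\sqrt{L\cdot\mathbb E_\pi\sum_{t<T}\frac1{1+n(s_t,a_t)}}. \tag{2}$$
The same holds for $\hat h_\pi$, with the expectation taken in the empirical MDP. Thus only the pairs that $\pi$ visits in its first $T$ steps matter. If every $n(j)\ge n$, both radii are $\tilde O(\sqrt{H/n})$.

Our first lemma says that the empirical MDP cannot advertise a distribution that is far from achievable.

**Lemma 3.1.** *Let $\Pi$ be the set of all Markov policies, or a single Markov policy fixed in advance. With probability at least $1-\exp(-20\ell)$ over a random block $B$, every $\pi\in\Pi$ has a counterpart $\pi'\in\Pi$ with*
$$d(\hat\nu_B^\pi,\nu^{\pi'})\le h(\hat\nu_B^\pi)/10.$$

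The proof is in Appendix A.2. The counterpart depends on the unknown MDP, so we still need a way to realize its distribution.

A *planner* is a fixed map from blocks to Markov policies. It reads transitions only through their effect on the tracker. A *pool* $\omega$ has $2m_j$ entries for each $j$, arranged in $m_j$ couples. A *rehearsal from $\omega$* selects one entry from each couple by a fair coin, applies the planner to the resulting block, and runs the returned policy from $x_0$ in that block's stopped empirical MDP.

> **The rehearsal policy $\pi^+$.**
>
> At the start of an episode, form the $i$-th couple for $j$ from the $i$-th samples for $j$. Take its first entry from $\mathcal D_1$ or $\mathcal D_2$, and its second from $\mathcal D_3$ or $\mathcal D_4$, using independent fair coins. For $t=0,\dots,T-1$:
>
> 1. Run independent rehearsals from the current pool until one is at $x_t$ at time $t$. Play its action at that time. After $M=\lceil2LT|\mathcal X|N\rceil$ failures, play a default action.
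> 2. Observe $\xi_t$. If the pool has entries for $(s_t,a_t)$, overwrite a uniformly random one with $\xi_t$.
>
> From time $T$ on, act arbitrarily.

**Lemma 3.2.** *Fix a profile $\nu$ with $\nu(\dagger)\ge1/N$, and a planner $B\mapsto\pi_B$. Suppose that a random block satisfies $d(\hat\nu_B^{\pi_B},\nu)\le h(\nu)/4$ with probability at least $1-\exp(-20\ell)$. Then, with probability at least $1-\delta/2$ over $\mathcal D_1,\dots,\mathcal D_4$,*
$$d(\nu^{\pi^+},\nu)\le h(\nu)/2.$$

The proof is in Appendix A.3. The hypothesis concerns only *training* performance, so the planner may overfit arbitrarily.

Given a learned policy $\pi$, CODR takes the target $\hat\nu=\hat\nu_{\mathcal D_0}^\pi$. On a block $B$, its planner returns a Markov policy whose profile in $B$ is within $\hat h_\pi/4$ of $\hat\nu$, or a default policy if none exists. This is a linear feasibility problem in the occupancy measure. Given $\hat\nu$, an episode therefore requires at most $TM$ linear programs, each with $O(T|\mathcal X||\mathcal A|)$ variables.

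CODR also reports conservative estimates. Let $Y_\nu$ be $\max\{y,0\}$ under $\nu$, and define
$$\tilde Z^\pi=\mathcal O_{\hat h_\pi/2,\,0}\,Y_{\hat\nu},\qquad \tilde v_i^\pi=\hat\nu f_i-\hat h_\pi/2.$$

**Theorem 3.3.** *Let $\pi$ be any policy computed from $\mathcal D_0$, let $h=\hat h_\pi$, and let $\pi^+$ be its CODR policy. With probability at least $1-\delta$,*
$$Z^{\pi^+}\succeq\tilde Z^\pi\succeq\mathcal O_{2h,\eta}\hat Z^\pi,\qquad\hat Z^\pi\succeq\mathcal O_{2h,\eta}Z^{\pi^+},$$
$$v^{\pi^+}\ge\tilde v^\pi,\qquad\|v^{\pi^+}-\hat v^\pi\|_\infty\le2h.$$

The proof is in Appendix A.4. By (1), the first line gives, for all $\tau$ simultaneously,
$$F^{-1}_{Z^{\pi^+}}(\tau)\ge F^{-1}_{\hat Z^\pi}(\tau\ominus2h)-\eta,$$
and the same inequality with the two distributions exchanged. The radius $h$ is determined by the training data, and the change of level shrinks in both tails.

## 4 Conservative offline distributional policy optimization

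Because the learner is arbitrary, it may optimize the conservative estimates directly. Let $\Phi(Z,v)\in[-\infty,\infty)$ be bounded above, and nondecreasing in $\succeq$ and in each coordinate of $v$. We assume neither continuity nor concavity.

**Corollary 4.1.** *Let $\pi$, computed from $\mathcal D_0$, maximize $\Phi(\tilde Z^\pi,\tilde v^\pi)$ over Markov policies to within $\varepsilon_0$. For any fixed policy $\pi^*$, with probability at least $1-2\delta$,*
$$\Phi(Z^{\pi^+},v^{\pi^+})\ge\Phi(\tilde Z^\pi,\tilde v^\pi)\ge\Phi\big(\mathcal O_{2h_{\pi^*},\eta}Z^{\pi^*},\ v^{\pi^*}-2h_{\pi^*}\mathbf 1\big)-\varepsilon_0.$$

The middle term is a certificate available before deployment. By (2), the bound requires coverage of $\pi^*$ only.

For illustration, suppose every pair has $n$ samples. The shift $\mathcal O_{h,\eta}$ lowers the mean by at most $\eta+Hh$. It lowers $\mathrm{CVaR}_\tau(Z)=\int_0^H(1-F_Z(z)/\tau)_+\,dz$ by at most $\eta+H(2h/\sqrt\tau+h^2/\tau)$. Apart from the planning error $\varepsilon_0$, the following sample sizes therefore suffice.

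| Guarantee relative to $\pi^*$ | Samples per pair |
|---|---|
| Mean within $\varepsilon\in(0,H]$ | $\tilde O(H^3/\varepsilon^2)$ |
| $\mathrm{CVaR}_\tau$ within $\varepsilon\in(0,H]$ | $\tilde O(H^3/(\tau\varepsilon^2))$ |
| $\tau$-quantile at least the $(1-\varepsilon)\tau$-quantile of $\pi^*$, minus $\eta$ | $\tilde O(H/(\tau\varepsilon^2))$ |
| $J$ chance constraints on the tracker, satisfied by $\pi^*$, each met within $\varepsilon$ | $\tilde O(H/\varepsilon^2)$ |

The first row is the known minimax rate for expected return [5, 7]. In that case the generality of CODR costs only logarithms.

## 5 Analysis of tightness

**The policy must be changed.** Let $s_0$ lead uniformly to one of $K$ states. At each of them, one action leads to an absorbing state with reward 1, and the other leads to an absorbing state with reward 0. All other rewards are zero, and each pair has $n\ge5$ samples.

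Let the learner choose the good action exactly at the successors of $s_0$ seen in $\mathcal D_0$. Its policy is empirically optimal, with $\hat Z^\pi=\gamma^2H$ surely. Yet $Z^\pi=0$ with probability at least $1-n/K$. For $K=n^2$, this probability tends to one while $\hat h_\pi\to0$. So Theorem 3.3 fails if $\pi^+$ is replaced by $\pi$.

**The radius is optimal up to logarithms.** With a single action, every deployed policy has the same return $Z$. The following bound therefore applies to every deployment procedure.

**Theorem 5.1.** *Let $\gamma\ge1/2$, and let $\bar Z$ be a distribution computed from $n$ samples per state. Suppose that, for fixed $h,\eta$ and every three-state, one-action MDP, both $\bar Z\succeq\mathcal O_{h,\eta}Z$ and $Z\succeq\mathcal O_{h,\eta}\bar Z$ hold together with probability at least $3/4$. Then*
$$h+4\eta/H\ge\tfrac1{16}\min\{1,\sqrt{H/n}\}.$$

The proof is a two-point argument, given in Appendix A.5.

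## 6 Conclusion

In finite MDPs, the return distribution that any offline learner displays on its training block can be realized at deployment. The error is of order $\sqrt{H/n}$ up to logarithms, even when the learner's own policy does not generalize.

The result has limitations. It assumes independent transitions, and it measures coverage over the first $T$ steps without discounting. The deployed policy stores data and solves polynomially many linear programs, which is far from practical. The planning problem in Corollary 4.1 may be hard for some objectives. We do not know whether a Markov policy computed from the data can achieve the same guarantee.

## A Proofs

Throughout, $C$ denotes an absolute constant that does not depend on $C_0$ and may change between lines.

### A.1 Preliminaries

Write $\sigma(p)=\sqrt{p(1-p)}$.

**Lemma A.1.** *Let $\Delta=|\theta(p)-\theta(q)|$. Then $|p-q|\le\Delta\le\theta(|p-q|)$. If $|p-q|\le b(\sigma(p)+b)$ for some $b\ge0$, then $\Delta\le4b$.*

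*Proof.* We have $|p-q|=\sin\Delta\cdot\sin(\theta(p)+\theta(q))$. The second factor equals $\sqrt{p(1-q)}+\sqrt{q(1-p)}$, which lies between $\max\{\sin\Delta,\sigma(p)\}$ and 1. This proves the first claim. It also gives $|p-q|\ge\frac12\sin\Delta\,(\sigma(p)+\sin\Delta)$. The hypothesis of the second claim therefore forces $\sin\Delta\le2b$, and $\Delta\le2\sin\Delta$. ∎

For a Markov chain $(x_t)$ and functions $g_t$, define the drift and quadratic variation
$$\mathrm{dr}_t=g_t(x_t)-\mathbb E[g_{t+1}(x_{t+1})\mid x_t],\qquad \mathrm{QV}(g)=\sum_t\mathbb E\operatorname{Var}(g_{t+1}(x_{t+1})\mid x_t).$$
Each conditional variance equals $\mathbb E[g_{t+1}^2\mid x_t]-(g_t-\mathrm{dr}_t)^2$. Telescoping gives
$$\mathrm{QV}(g)\le\mathbb E g_{\rm final}^2+2\sum_t\mathbb E[g_t\,\mathrm{dr}_t]. \tag{3}$$

For nonnegative measures on a finite set, let $D_H(\alpha,\beta)=\|\sqrt\alpha-\sqrt\beta\|_2$. This metric does not increase when a Markov kernel is applied to both measures. For probability measures, $D_H^2\le\mathrm{KL}$.

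**Lemma A.2.** *Consider two finite-state, finite-horizon Markov chains with the same initial law. Let $A$ be the expected sum, along the first chain, of the squared Hellinger distances between their transition laws. Let $p,p'$ be the two expectations of a $[0,1]$-valued function of the final state. Then $|\theta(p)-\theta(p')|\le24\sqrt A$.*

*Proof.* Let $g_t\in[0,1]$ be the value functions of the second chain, evaluated along the first. If $k,k'$ are the two transition laws at $x_t$, then
$$\mathrm{dr}_t=\sum(\sqrt{k'}-\sqrt k)\big(2\sqrt k+(\sqrt{k'}-\sqrt k)\big)(g_{t+1}-kg_{t+1}).$$
Hence $|\mathrm{dr}_t|\le2D_H(k,k')\sqrt{\operatorname{Var}_k g_{t+1}}+D_H^2(k,k')$.

Put $R=\sum_t\mathbb E|\mathrm{dr}_t|$, so that $|p-p'|\le R$. Cauchy–Schwarz and (3) give
$$R\le2\sqrt{A(p+2R)}+A\le2\sqrt{Ap}+R/2+5A.$$
Thus $|p-p'|\le4\sqrt{Ap}+10A$. Applying this to one minus the function gives the same bound with $1-p$ in place of $p$. Since $\min\{p,1-p\}\le2\sigma(p)^2$, Lemma A.1 applies with $b=6\sqrt A$. ∎

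We also use the following *conditioning inequality*. If independent variables $W_i$ are conditioned on an event $E$, then
$$\sum_i\mathrm{KL}\big(\operatorname{law}(W_i\mid E)\,\|\,\operatorname{law}(W_i)\big)\le\log(1/\Pr E). \tag{4}$$
Indeed, the sum is at most the divergence between the joint laws, whose density ratio is at most $1/\Pr E$.

### A.2 Proof of Lemma 3.1

Let $P_t$ and $\hat P_t$ be the stopped true and empirical kernels on $\mathcal X_\dagger$. Let $\kappa(x,a)$ be the stopping probability, with $\kappa(\dagger,a)=0$.

For a terminal payoff $u:\mathcal X_\dagger\to\mathbb R$, let $V_t^u$ be the optimal value function over $\Pi$ in the stopped *true* MDP. The map $u\mapsto V^u$ is monotone and commutes with adding constants. It is therefore nonexpansive in the supremum norm.

**Step 1: a concentration event.** For $k\ge0$, let
$$\Gamma_k=\{\pm((1+2^{-k})^i-1):i=0,1,\dots\}\cap[-100N,100N].$$
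Let $\mathcal G_k$ consist of all functions $g_1(y)-g_2(y)+g_3$ in which:

- $g_1,g_2$ are nonincreasing $\Gamma_k$-valued functions on the range of $y$;
- $g_3$ is an average of $2^k$ members of $\{0,\pm f_1,\dots,\pm f_J\}$.

Set $\mathcal G_{-1}=\{0\}$. We have $|\Gamma_k|\le C2^k\ell$, and there are at most $(|\mathcal X|+2)^{|\Gamma_k|}$ choices for each of $g_1,g_2$. Hence $\log|\mathcal G_k|\le C2^k\ell^2$.

We use the empirical Bernstein inequality [22, Theorem 1]. For $m$ i.i.d. variables in an interval of length $c$, let $\hat s^2$ be the variance of their empirical distribution. With probability at least $1-3\exp(-\lambda)$, their average is within $\sqrt{2\hat s^2\lambda/m}+3c\lambda/m$ of their expectation.

Apply this with $\lambda=C2^k\ell^2$ to every $W=V_{t+1}^u-V_{t+1}^{u'}$ with $u\in\mathcal G_k$ and $u'\in\mathcal G_{k-1}$. These functions do not depend on the block. If $\kappa_j=1$, the two kernels agree. Otherwise $1/m_j=\kappa_j/L$, stopping multiplies the error by $1-\kappa_j$, and the stopped variance is at least $(1-\kappa_j)\hat s^2$.

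By a union bound, with probability at least $1-\exp(-20\ell)$, for all $k,t,x,a,u,u'$,
$$|(\hat P_t-P_t)W(x,a)|\le\sqrt{\beta_k\,\kappa(x,a)\operatorname{Var}_{\hat P_t(\cdot\mid x,a)}W}+\beta_k\,\kappa(x,a)(\max W-\min W), \tag{5}$$
where $\beta_k=C2^k\ell^2/L$. Adding constants to $u,u'$ does not affect (5). The rest of the proof is deterministic on this event.

**Step 2: duality.** Fix $\pi\in\Pi$, and put $\nu=\hat\nu^\pi_B$, $\rho=\nu(\dagger)\ge1/N$ and $b=\sqrt\rho/40$. For $z$ in the range of $y$, define
$$F_z=\nu(y\le z),\qquad w_z=\sigma(F_z)+b,\qquad \chi_z=\frac{\mathbf 1\{y\le z\}-\mathbf 1\{F_z>1/2\}}{w_z}.$$

It suffices to find a true profile whose expectations of all $\chi_z$ and all $f_i$ are within $b$ of those under $\nu$. Lemma A.1 then gives distance at most $4b\le h(\nu)/10$.

The true profiles of $\Pi$ form a compact convex set. By the minimax theorem, it is enough to prove
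$$\nu u\le V_0^u(x_0)+b\quad\text{whenever}\quad u=\sum_z\lambda_z\chi_z+\sum_i\lambda_i'f_i,\quad\|(\lambda,\lambda')\|_1\le1. \tag{6}$$

Let $\Psi=\max_z|\chi_z|$, so $\Psi\le1/b$. Each $\chi_z$ is supported on a lower or upper tail of $y$ whose probability is at most $2w_z^2$. Tails on the same side are nested, so $\nu(\Psi^2\ge s)\le4/s$. Integrating,
$$\nu\Psi^2\le1+4\log(1/b^2)\le C\ell.$$

**Step 3: approximation from below.** Fix $u$ as in (6). Separating the positive and negative $\lambda_z$ gives $u=g_1(y)-g_2(y)+g_3$. Here $g_1,g_2$ are nonincreasing and bounded in absolute value by $\Psi\le40\sqrt N$, and $g_3=\sum_i\lambda_i'f_i$.

Round $g_1$ down and $g_2$ up to $\Gamma_k$. Each rounding error is at most $2^{-k}(1+\Psi)$.

The function $g_3$ is the mean of a random member of $\{0,\pm f_i\}$. By Hoeffding's inequality and a union bound over $\mathcal X_\dagger$, some average of $2^k$ members is uniformly within $C\sqrt{\ell2^{-k}}$ of $g_3$. Subtracting this constant makes it a lower bound.

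We obtain $u_k\in\mathcal G_k+\mathbb R$ with
$$0\le u-u_k\le C\big(2^{-k}\Psi+\sqrt{\ell2^{-k}}\big).$$

Let $K$ be the least integer with $2^K\ge C_1\ell/b^2$, where the absolute constant $C_1$ is large enough that $u-u_K\le b/2$. Then $K+1\le C\ell$. Put $\bar u=u_K+b/2$ and $u_{-1}=0$, so that $u\le\bar u\le u+b/2$.

For $-1\le k\le K$ we have $b\le C\sqrt{\ell2^{-k}}$, and hence $\sqrt{\ell2^{-k}}\le C\ell2^{-k}/b$. Using also $|u|\le\Psi+1$ when $k=-1$, we get
$$\nu(\bar u-u_k)^2\le C\ell2^{-k},\qquad\|\bar u-u_k\|_\infty\le C\ell2^{-k}/b. \tag{7}$$

**Step 4: summing the errors.** Expectations now follow $\pi$ in the stopped empirical MDP. Define
$$U^k=V^{\bar u}-V^{u_k},\qquad W^k=V^{u_k}-V^{u_{k-1}}=U^{k-1}-U^k.$$
For any payoff $g$, let
$$\mathrm{gap}^g_t(x)=V_t^g(x)-\sum_a\pi_t(a\mid x)P_tV_{t+1}^g(x,a)\ge0.$$
Finally, put
$$\mathrm{Gap}=\sum_t\mathbb E\,\mathrm{gap}^{\bar u}_t(x_t),\qquad \mathrm{Err}=\sum_{k=0}^K\sum_t\mathbb E\big|(\hat P_t-P_t)W_{t+1}^k(x_t,a_t)\big|.$$

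The drift of $U^k$ is
$$\mathrm{gap}_t^{\bar u}-\mathrm{gap}_t^{u_k}-\sum_a\pi_t(a\mid x_t)(\hat P_t-P_t)U_{t+1}^k(x_t,a).$$
The middle term can be dropped in (3). For $k\ge0$ this is because $U^k\ge0$, and for $k=-1$ the term vanishes. Since $U^k=b/2+\sum_{i=k+1}^KW^i$, the expected absolute values of the last term sum to at most $\mathrm{Err}$. Thus (3) and (7) give
$$\mathrm{QV}(U^k)\le C\ell2^{-k}(b+\mathrm{Gap}+\mathrm{Err})/b.$$
The same bound holds for $W^k$, because $\mathrm{QV}(W^k)\le2\mathrm{QV}(U^{k-1})+2\mathrm{QV}(U^k)$.

Now $\sum_t\mathbb E\,\kappa(x_t,a_t)=\rho=1600b^2$, and conditioning on the action can only reduce the expected variance. By (5), Cauchy–Schwarz and (7), level $k$ contributes to $\mathrm{Err}$ at most
$$\sqrt{\beta_k\,\rho\,\mathrm{QV}(W^k)}+2\beta_k\,\rho\,\|W^k\|_\infty\le C\sqrt{\ell^3/L}\,(b+\mathrm{Gap}+\mathrm{Err}).$$
There are at most $C\ell$ levels, and $L=C_0\ell^5$. For large $C_0$, we get $\mathrm{Err}\le(b+\mathrm{Gap}+\mathrm{Err})/3$, that is, $\mathrm{Err}\le(b+\mathrm{Gap})/2$.

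Telescoping $V^{\bar u}$ along the trajectory gives
$$\nu u\le\nu\bar u\le V_0^{\bar u}(x_0)-\mathrm{Gap}+\mathrm{Err}\le V_0^{\bar u}(x_0)+b/2\le V_0^u(x_0)+b.$$
This is (6). ∎

### A.3 Proof of Lemma 3.2

Identify transitions that have the same effect under all tracker updates. There are then finitely many transitions and finitely many pools. Write $h=h(\nu)$.

**Step 1: conditioning on a failure.** The ball of radius $h/2$ around $\nu$ is defined by at most $2(|\mathcal X|+1+J)$ linear inequalities. Let $E$ be the event, determined by $\mathcal D_1,\dots,\mathcal D_4$, that $\nu^{\pi^+}$ violates a given one. It suffices to show $\Pr E<\exp(-3\ell)$, since a union bound then gives failure probability at most $\delta/2$.

Suppose instead that $\Pr E\ge\exp(-3\ell)$. The average $\nu_E=\mathbb E[\nu^{\pi^+}\mid E]$ violates the same inequality. We obtain a contradiction by proving $d(\nu_E,\nu)\le h/2$.

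Let $\omega$ be the initial pool. For each entry $e$, let $\omega_e'$ be the candidate sample that was not chosen. Unconditionally, all these variables are independent, with their respective laws $P_j$. The profile $\nu^{\pi^+}$ averages over the initial coins, so $E$ is a function of $(\omega,\omega')$ that is invariant under each swap $\omega_e\leftrightarrow\omega_e'$.

Let $P(\omega)$ be the unconditional law of the pool. Put $\psi(\omega)=\Pr(E\mid\omega)$, and let $Q=P\psi/\Pr E$ be the law of the pool given $E$.

Let $\bar\nu$ be the law of the final state of a rehearsal from $\omega\sim Q$. Its block has density at most $\exp(3\ell)$ with respect to an unconditioned block. By hypothesis and convexity, $\bar\nu$ is within total variation $\exp(-17\ell)$ of the ball of radius $h/4$ around $\nu$. Lemma A.1 and $h\ge N^{-1/2}$ give
$$d(\bar\nu,\nu)\le h/3,\qquad 1/N\le\bar\rho:=\bar\nu(\dagger)\le2h^2. \tag{8}$$

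**Step 2: a comparison chain.** Given $E$, the stopped execution of $\pi^+$ is a Markov chain on the pool and the tracker state. It alternates action steps and transition steps, starts from $\omega\sim Q$, and has final profile $\nu_E$. Call it the *real chain*. We build a second chain with the same initial law and final profile $\bar\nu$.

Let $q_t(x,a\mid\omega)$ be the probability that a rehearsal from $\omega$ is at $(x,a)$ at time $t$, and let $q_t(x\mid\omega)$ be its state marginal. The comparison chain chooses action $a$ with probability $q_t(x,a\mid\omega)/q_t(x\mid\omega)$.

To define its transition, fix $t$, $x\in\mathcal X$ and $a$, with corresponding pair $j$. Abbreviate $m=m_j$ and $q(\omega)=q_t(x,a\mid\omega)$. For an entry $e$ for $j$, let $\bar e$ be its partner in the couple. Let $q_e(\omega)$ be the probability of $(x,a)$ at time $t$, given that the rehearsal selects $e$ for its block. Then
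$$q=(q_e+q_{\bar e})/2,\qquad\text{and $q_{\bar e}$ does not depend on $\omega_e$.}$$
Define the measures $\alpha=Qq$ and $\alpha_e=Qq_e$ on pools.

The comparison chain stops with probability $\kappa_j$, leaving the pool unchanged. Otherwise it does the following:

1. It picks an entry $e$ for $j$ with probability $q_e(\omega)/(2mq(\omega))$.
2. It draws $\xi$ from $\alpha_e(\cdot\mid\omega_{-e})$, the conditional law of that entry under $\alpha_e$.
3. It overwrites $\omega_e$ by $\xi$ and moves to $\varphi_t(x,a,\xi)$.

Both chains stay fixed after reaching $\dagger$.

We claim that the comparison chain has law $Q(\omega)q_t(x\mid\omega)$ at time $t$. Assume this holds at $t$. The mass of being at $(\omega,x,a)$, not stopping, and picking $e$ is $(1-\kappa_j)\alpha_e(\omega)/(2m)$. Resampling a coordinate from its conditional law preserves this measure, and afterwards $\xi=\omega_e$.

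A rehearsal has pool $\omega$, is at $(x,a)$, and takes its next transition from entry $e$ with exactly the same mass. The stopped masses also agree. The claim follows by induction, so the final profile is $\bar\nu$.

**Step 3: cost of the action steps.** The real action law is a mixture of the comparison law and a default action. The default has weight $(1-q_t(x\mid\omega))^M$, and the squared Hellinger distance is at most twice this weight. Since $z(1-z)^M\le1/M$ on $[0,1]$, the total expected cost along the comparison chain is at most
$$2T|\mathcal X|/M\le\bar\rho/L.$$

**Step 4: cost of the transition steps.** Fix $t,x,a$ as above. The kernels agree if $\kappa_j=1$, so assume $1/m=\kappa_j/L$. When it does not stop, the real chain picks $e$ uniformly and draws $\xi\sim P_j$. The contribution of $(t,x,a)$ to the expected squared Hellinger distance is therefore at most
$$\frac1{2m}\sum_eD_H^2\big(\alpha_e(\omega)\alpha_e(\xi\mid\omega_{-e}),\ \alpha(\omega)P_j(\xi)\big). \tag{9}$$

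Let $R_e$ be the Markov kernel that resamples entry $e$ from $P_j$. Passing through the measure $\alpha_e(\omega)P_j(\xi)$, the distance in (9) is at most
$$D_H(\alpha_e,R_e\alpha_e)+D_H(\alpha_e,\alpha)\le3D_H(\alpha_e,\alpha_{\bar e})+D_H(\alpha_{\bar e},R_e\alpha_{\bar e}). \tag{10}$$
For the inequality, we used that $R_e$ contracts $D_H$ and that $\alpha$ lies pointwise between $\alpha_e$ and $\alpha_{\bar e}$.

*The first term in (10).* Let $p_e=q_e/(2q)$. This is the conditional probability that the rehearsal selected $e$, given $\omega$ and its visit to $(x,a)$ at time $t$. By Pinsker's inequality,
$$D_H^2(\alpha_e,\alpha_{\bar e})=2\sum_\omega\alpha\,\big(\sqrt{p_e}-\sqrt{1-p_e}\big)^2\le4\sum_\omega\alpha\,\mathrm{KL}\big(p_e\,\|\,\tfrac12\big).$$
Apply (4) to the selection coins. Each coin is counted twice, so
$$\sum_eD_H^2(\alpha_e,\alpha_{\bar e})\le8\sum_\omega\alpha\log(1/q). \tag{11}$$

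*The second term in (10).* Since $q_{\bar e}$ does not depend on $\omega_e$,
$$D_H^2(\alpha_{\bar e},R_e\alpha_{\bar e})\le\sum_\omega Q\,q_{\bar e}\,\mathrm{KL}\big(\operatorname{law}(\omega_e\mid\omega_{-e},E)\,\|\,P_j\big).$$
By swap invariance, we may replace $\omega_e$ by $\omega'_e$ in the conditional law. By convexity of KL, conditioning further on $\omega_e$ can only increase the sum, again because $q_{\bar e}$ does not depend on $\omega_e$. Using $q_{\bar e}\le2q$, we obtain
$$D_H^2(\alpha_{\bar e},R_e\alpha_{\bar e})\le2\sum_\omega\alpha\,\mathrm{KL}\big(\operatorname{law}(\omega_e'\mid\omega,E)\,\|\,P_j\big).$$
Now apply (4) to $\omega'$, with $\omega$ fixed:
$$\sum_eD_H^2(\alpha_{\bar e},R_e\alpha_{\bar e})\le2\sum_\omega\alpha\log(1/\psi). \tag{12}$$

By (10)–(12) and $(3a+b)^2\le18a^2+2b^2$, expression (9) is at most
$$\frac{72\kappa_j}{L}\sum_\omega\alpha\log\frac1{q\psi}.$$
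Recall that $\alpha=P\,q\psi/\Pr E$. The inequality $z\log(1/z)\le4\ell z+\exp(-4\ell)$ gives
$$\sum_\omega\alpha\log\frac1{q\psi}\le4\ell|\alpha|+\exp(-\ell),$$
where $|\alpha|$ is the total mass of $\alpha$.

Finally, $\sum_{t,x,a}\kappa_j|\alpha|=\bar\rho$, and $T|\mathcal X||\mathcal A|\exp(-\ell)\le1/N\le\bar\rho$. All transition steps together therefore cost at most $360\ell\bar\rho/L$.

**Step 5: conclusion.** Lemma A.2 applies with $A\le361\ell\bar\rho/L$. Apply it to each $\mathbf 1\{y\le z\}$ and each $f_i$. By Lemma A.1 and (8),
$$d(\nu_E,\bar\nu)\le Ch\sqrt{\ell/L}\le h/6$$
for large $C_0$. Together with (8), this gives $d(\nu_E,\nu)\le h/2$, the desired contradiction. ∎

### A.4 Proofs of Theorem 3.3 and Corollary 4.1

Consider any policy in either the true or the empirical model, with return $Z$, statistics $v$ and profile $\nu$. Couple its stopped and unstopped runs. Since $y(x_T)\le Z\le y(x_T)+\eta$ in the unstopped run, Lemma A.1 gives
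$$Z\succeq Y_\nu\succeq\mathcal O_{h(\nu),\eta}Z,\qquad 0\le v_i-\nu f_i\le h(\nu). \tag{13}$$
Also, $d(\nu,\nu')\le r$ implies $Y_\nu\succeq\mathcal O_{r,0}Y_{\nu'}$.

*Proof of Theorem 3.3.* The target $\hat\nu$ is the in-sample profile of some Markov policy. By Lemma 3.1, with probability at least $1-\delta/2$ there is a Markov policy $\pi'$ with $d(\nu^{\pi'},\hat\nu)\le h/10$. Condition on such a $\mathcal D_0$ and on any randomness of the learner. This fixes $\hat\nu$, $\pi'$ and the planner.

Apply Lemma 3.1 to $\Pi=\{\pi'\}$ and a fresh block $B$. With probability at least $1-\exp(-20\ell)$, the distance $r=d(\hat\nu_B^{\pi'},\nu^{\pi'})$ satisfies $r\le(1.1h+r)/10$. Therefore
$$d(\hat\nu_B^{\pi'},\hat\nu)\le1.1h/9+h/10<h/4,$$
and the planner's problem is feasible.

Lemma 3.2 now shows that, with probability at least $1-\delta/2$, the profile $\nu^+=\nu^{\pi^+}$ satisfies $d(\nu^+,\hat\nu)\le h/2$. In particular, $h(\nu^+)\le3h/2$. By (13),
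$$Z^{\pi^+}\succeq Y_{\nu^+}\succeq\mathcal O_{h/2,0}Y_{\hat\nu}=\tilde Z^\pi\succeq\mathcal O_{3h/2,\eta}\hat Z^\pi,$$
$$\hat Z^\pi\succeq Y_{\hat\nu}\succeq\mathcal O_{h/2,0}Y_{\nu^+}\succeq\mathcal O_{2h,\eta}Z^{\pi^+}.$$
Likewise,
$$\hat v_i^\pi-3h/2\le\tilde v_i^\pi\le\nu^+f_i\le v_i^{\pi^+}\le\nu^+f_i+3h/2\le\hat v_i^\pi+2h.\qquad∎$$

*Proof of Corollary 4.1.* The first inequality follows from Theorem 3.3 and the monotonicity of $\Phi$.

For the second, put $h^*=h_{\pi^*}$, and choose a Markov policy $\pi^\circ$ with $\nu^{\pi^\circ}=\nu^{\pi^*}$. Apply Lemma 3.1 to $\{\pi^\circ\}$ and $\mathcal D_0$. With probability at least $1-\delta$,
$$d(\hat\nu_{\mathcal D_0}^{\pi^\circ},\nu^{\pi^*})\le h^*/9,\qquad\hat h_{\pi^\circ}\le10h^*/9.$$
Since $5/9+1/9+1<2$, (13) gives
$$\tilde Z^{\pi^\circ}\succeq\mathcal O_{2h^*,\eta}Z^{\pi^*},\qquad\tilde v^{\pi^\circ}\ge v^{\pi^*}-2h^*\mathbf 1.$$
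The near-optimality of $\pi$ completes the proof. ∎

### A.5 Proof of Theorem 5.1

The initial state has reward $1/2$ and repeats with probability $\gamma$. On leaving it, the process enters an absorbing state with reward 1 with probability $p$, and an absorbing state with reward 0 otherwise.

Let $D\ge1$ be the departure time. The return is $H/2\pm\gamma^DH/2$, with the plus sign having probability $p$. Since $\Pr(D\ge k)=\gamma^{k-1}$ and $\gamma\ge1/2$, we have $\Pr(\gamma^D\le z)\le2z$.

Let $\varepsilon=\frac18\min\{1,\sqrt{H/n}\}$. Let $Z_0$ and $Z_1$ be the returns for $p=1/2$ and $p=1/2+\varepsilon$. The KL divergence between the two data distributions is at most $4n\varepsilon^2/H\le1/16$, so their total variation distance is less than $1/2$.

Some output $\bar Z$ must therefore satisfy the stated inequalities for both MDPs. It follows that $Z_0\succeq\mathcal O_{2h,2\eta}Z_1$. Evaluating the tails at $H/2$ and using Lemma A.1,
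$$\tfrac12\ge\Pr(Z_1>H/2+2\eta)-2h\ge\tfrac12+\varepsilon-8\eta/H-2h.$$
Rearranging proves the theorem. ∎
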